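# Nonlinear oscillator with damping and nonintegrable forcing: asymptotic analysis for inverse strongly monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the forced oscillator

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t) \tag{SEE}$$

in a real Hilbert space $H$, where $A$ is $\alpha$-inverse strongly monotone, $\gamma>0$ and $\alpha\gamma^2\ge1$. For $\alpha\gamma^2>1$ and $f\in L^1$, bounded solutions are known to converge weakly to zeros of $A$ [Djafari Rouhani B., Rahimi Piranfar M., *Demonstr. Math.*, 2019, 52, 274–282]. We allow $f=g+h$, where $g$ is almost periodic and $h$ is a Stepanov bounded function of the form

$$h=h_0+\sqrt{\alpha\gamma^2-1}\,\dot h_1+\ddot h_2,\qquad h_0\in L^1,\quad h_1,h_2\in L^2.$$

We show that a bounded solution exists if and only if the equation forced by $g$ has an almost periodic solution. In that case every solution $u$ satisfies $u-w\rightharpoonup0$ and $Au-Aw\to0$ for some such solution $w$. The condition on $h$ is also necessary: for every other Stepanov bounded $h$, this statement fails for some $A$ and $g$ in the space $H\oplus\ell^2$. For $g=0$ we prove weak convergence for a strictly larger class of forcing terms. In particular, let $f(t)=t^{-b}\sin(t^a)\xi$ for $t\ge1$, with $0<a\le1$, $b>0$, $\xi\ne0$ and $\dim H\ge2$. Then bounded solutions converge weakly for every such $A$ if and only if $b>1-a/2$.

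**Keywords:** nonlinear oscillator with damping, inverse strongly monotone operator, nonintegrable forcing, almost periodic solution, asymptotic center

**MSC:** Primary 34G20, 47H05; Secondary 34C27, 34D05

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and $\rightharpoonup$ and $\to$ stand for weak and strong convergence. An operator $A:H\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in H).$$

Equivalently, $I-2\alpha A$ is nonexpansive. Such an operator is $1/\alpha$-Lipschitz and maximal monotone. Hence it is demiclosed: $x_n\rightharpoonup x$ and $Ax_n\to y$ imply $Ax=y$. For $\gamma>0$ and locally integrable $f$, we consider

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t),\qquad t\ge0. \tag{1.1}$$

A solution is a $C^1$ curve with locally absolutely continuous derivative which satisfies (1.1) almost everywhere. Every initial value problem has a unique global solution.

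The model case is the heavy ball with friction,

$$\ddot u(t)+\gamma\dot u(t)+\nabla\phi(u(t))=0. \tag{HBF}$$

Alvarez [1] proved weak convergence of its trajectories when $\phi$ is smooth and convex and has a minimizer; see also [2]. Attouch and Maingé [3] added an $\alpha$-inverse strongly monotone operator to $\nabla\phi$. They obtained weak convergence when $\alpha\gamma^2>1$ and an equilibrium exists, and showed that it can fail when $\alpha\gamma^2<1$. Boţ and Csetnek [4] treated the homogeneous equation with variable coefficients.

Following the first order theory in [5], Djafari Rouhani and Rahimi Piranfar [6, Theorem 2.2] did not assume that an equilibrium exists. They proved that if $\alpha\gamma^2>1$ and $f\in L^1(0,+\infty;H)$, then every bounded solution of (1.1) converges weakly to a zero of $A$. To our knowledge, $f\in L^1$ is the weakest condition on $f$ in the literature for general $A$.

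Persistent forcing leads to the equation

$$\ddot w(t)+\gamma\dot w(t)+Aw(t)=g(t),\qquad t\in\mathbb R, \tag{1.2}$$

with $g$ periodic or almost periodic. Scalar equations of this kind were studied in [7, 8], and periodically forced first order equations in Hilbert spaces in [9].

In Section 2 we assume $\alpha\gamma^2\ge1$ and extend [6, Theorem 2.2] in two ways. Theorem 2.3 treats $f=g+h$, with $g$ almost periodic and $h$ in the class $\mathcal E\supset L^1$ of Definition 1.2. It needs neither compactness nor strict monotonicity. Theorem 2.6 shows that when $g=0$, one may also add certain slowly oscillating terms which lie outside $\mathcal E$.

Section 3 contains the converses. Theorem 3.3 shows that $\mathcal E$ is exactly the class of Stepanov bounded $h$ for which Theorem 2.3 holds for all $A$ and $g$ in $H\oplus\ell^2$. Theorem 3.4 shows that the exponent in Theorem 2.6 is optimal, already in the plane.

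Several tools are borrowed. The quadratic energy is the Lyapunov function of [3, 6]. Lemma 2.2 is a version of the minimax method of Favard and Amerio [10], which was developed for monotone equations and contractive processes in [11, 12]; we claim no novelty for it. Subtracting the accumulated error from a trajectory, as in Lemma 2.1, is a familiar device, see for instance [13]. Lemma 2.5 uses van der Corput's differencing idea [14].

We also use two classical results.

- *Opial's lemma* [15]. Let $d$ be a curve and $\emptyset\ne S\subset H$. If $\lim_{t\to+\infty}\|d(t)-c\|$ exists for all $c\in S$, and every weak sequential cluster point of $d$ lies in $S$, then $d$ converges weakly to a point of $S$.
- *The Kirszbraun–Valentine theorem* [16]. A nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

**Definition 1.1.** A locally integrable function $h$ is *Stepanov bounded* if $\sup_t\int_t^{t+1}\|h\|<+\infty$. A continuous $g:\mathbb R\to H$ is *almost periodic* if, for each $\varepsilon>0$, every sufficiently long interval contains an $\varepsilon$-almost period, that is, a number $\tau$ with $\sup_t\|g(t+\tau)-g(t)\|\le\varepsilon$. The *asymptotic center* [17] of a bounded curve $u$ is the unique minimizer of $x\mapsto\limsup_{t\to+\infty}\|u(t)-x\|^2$.

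**Definition 1.2.** Let $\alpha\gamma^2\ge1$ and $\kappa:=\sqrt{\alpha\gamma^2-1}$. The class $\mathcal E$ consists of the Stepanov bounded functions $h:[0,+\infty)\to H$ which can be written, in the sense of distributions on $(0,+\infty)$, as

$$h=h_0+\kappa\dot h_1+\ddot h_2,\qquad h_0\in L^1(0,+\infty;H),\quad h_1,h_2\in L^2(0,+\infty;H).$$

## 2 Nonlinear oscillator with nonintegrable forcing

Replacing $u(t)$, $A$ and $f(t)$ by $u(t/\gamma)$, $\gamma^{-2}A$ and $\gamma^{-2}f(t/\gamma)$, we may assume in all proofs that

$$\gamma=1,\qquad \alpha\ge1,\qquad \kappa^2=\alpha-1.$$

We give $H\times H$ the equivalent Hilbert norm

$$|(x,y)|^2:=\|x+y\|^2+(2\alpha-1)\|y\|^2,$$

with scalar product $[\cdot,\cdot]$. For curves $x,u,w$ we write $X=(x,\dot x)$, $U=(u,\dot u)$ and $W=(w,\dot w)$. If $\ddot x+\dot x+z=k$, direct differentiation gives

$$\frac12\frac{d}{dt}|X|^2+\alpha\|z+\dot x\|^2+\kappa^2\|\dot x\|^2+\big(\langle z,x\rangle-\alpha\|z\|^2\big)=\langle k,x+2\alpha\dot x\rangle=[(0,k),X]. \tag{2.1}$$

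In particular, if $u$ and $w$ are solutions with forcing terms $f_1$ and $f_2$, then

$$|U(t)-W(t)|\le|U(s)-W(s)|+\sqrt{2\alpha}\int_s^t\|f_1-f_2\|,\qquad s\le t. \tag{2.2}$$

We use the following facts about $\dot x+x=k$ on a half-line without comment. If $k$ is Stepanov bounded, then $x$ is bounded. If $k$ converges, then $x$ has the same limit. If $k\in L^2$, then $x,\dot x\in L^2$ and $x\to0$. The first fact shows that a bounded solution of (1.1) with Stepanov bounded forcing has a bounded derivative.

Our first lemma describes the effect of a perturbation in $\mathcal E$.

**Lemma 2.1.** *Let $\alpha\gamma^2\ge1$, let $g$ be Stepanov bounded, and let $h\in\mathcal E$. Let $u$ and $w$ be solutions on $[T,+\infty)$ with forcing terms $g+h$ and $g$, and put $d:=u-w$. Then $\|d(t)\|$ has a finite limit, and $d(t+\tau)-d(t)\to0$ as $t\to+\infty$, uniformly for bounded $\tau$. If $w$ is bounded, then also $Au(t)-Aw(t)\to0$.*

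*Proof.* For $i=1,2$ let $\dot V_i+V_i=h_i$ with $V_i(0)=0$, and put $v:=\kappa V_1+\dot V_2\in L^2$. Then $\ddot v+\dot v=h-h_0$. The right-hand side is Stepanov bounded, so $v$ has a $C^1$ representative whose derivative is bounded and locally absolutely continuous. Since $v\in L^2$, it follows that $v\to0$.

Set $x:=d-v$, $z:=Au-Aw$ and $y:=z+\dot x$. Then

$$\ddot x=h_0-y,\qquad \langle z,x\rangle-\alpha\|z\|^2\ge-\langle z,v\rangle.$$

Moreover,

$$\langle z,v\rangle=\langle y,v\rangle-\kappa\langle\dot x,V_1\rangle-\frac{d}{dt}\langle\dot x,V_2\rangle+\langle h_0-y,V_2\rangle.$$

Hence, by (2.1), the function $F:=\frac12|X|^2+\langle\dot x,V_2\rangle$ satisfies

$$\dot F+\alpha\|y\|^2+\kappa^2\|\dot x\|^2\le\langle h_0,x+2\alpha\dot x+V_2\rangle+\langle y,v-V_2\rangle-\kappa\langle\dot x,V_1\rangle.$$

Since $V_2$ is bounded, we have $F\ge\frac14|X|^2-C$ and

$$\dot F+\tfrac12\|y\|^2\le C\|h_0\|(1+|X|)+\tfrac12\|v-V_2\|^2+\tfrac14\|V_1\|^2.$$

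By Gronwall's lemma $X$ is bounded. The right-hand side is then integrable, so $F$ converges and $y\in L^2$.

For every $L>0$, Taylor's formula gives

$$\|\dot x(t)\|\le\frac2L\sup\|x\|+\int_t^{t+L}\|h_0-y\|.$$

Thus $\dot x\to0$ and $\|x\|^2=2F+o(1)$. As $v\to0$, both assertions about $d$ follow.

If $w$ is bounded, so are $u$, $\dot u$ and $\dot w$, and therefore $z$ is Lipschitz. Since $z=y-\dot x$, we have $\int_t^{t+1}\|z\|^2\to0$, and hence $z\to0$. $\square$

**Lemma 2.2.** *Let $\alpha\gamma^2\ge1$ and let $g$ be almost periodic. Suppose that, for some $M$, equation (1.2) has solutions with $|W|\le M$ on arbitrarily long intervals. Then (1.2) has an almost periodic solution which has every period of $g$ as a period.*

*Proof.* For a compact interval $J$, let $\varrho(J)$ be the infimum of $\max_J|W|$ over all solutions on $J$. This quantity increases with $J$. If $\tau$ is a $\delta$-almost period of $g$, then (2.2) gives

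$$|\varrho(J+\tau)-\varrho(J)|\le\sqrt{2\alpha}\,|J|\,\delta.$$

Every sufficiently long interval contains such a translate of $J$. Therefore $\varrho(J)\to\varrho:=\sup_J\varrho(J)$ as $|J|\to+\infty$, and $\varrho\le M$.

We claim that for each $\varepsilon>0$ there are $\delta,T>0$ with the following property. If two solutions satisfy $|W_1|,|W_2|\le\varrho+\delta$ on an interval $[t-T,t]$, then $|W_1(t)-W_2(t)|\le\varepsilon$.

If $\varrho=0$, take $\delta=\varepsilon/2$. Otherwise choose $\delta$ so small that

$$\delta+\big((\varrho+\delta)^2-\varepsilon^2/4\big)_+^{1/2}\le\varrho-\delta.$$

Choose $L$ such that $\varrho(J)>\varrho-\delta$ whenever $|J|\ge L$. Put $T:=nL$, where $n\ge(\varrho+\delta)^2/\delta^2$ is an integer.

The function $D:=|W_1-W_2|$ is nonincreasing. So on one of the $n$ consecutive subintervals of length $L$, say $J=[s_0,s_0+L]$, the function $D^2$ drops by at most $4\delta^2$. Let $W_3$ be the solution starting from $\frac12(W_1+W_2)(s_0)$ at time $s_0$. On $J$ it stays within $D(s_0)/2$ of both $W_1$ and $W_2$. If $D(t)>\varepsilon$, the parallelogram law gives, on $J$,

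$$\Big|W_3-\frac{W_1+W_2}2\Big|^2\le\frac{D(s_0)^2-D^2}4\le\delta^2,\qquad \Big|\frac{W_1+W_2}2\Big|^2\le(\varrho+\delta)^2-\frac{\varepsilon^2}4.$$

Then $\varrho(J)\le\varrho-\delta$, a contradiction. This proves the claim.

Now take solutions on $[-n,n]$ bounded by $\varrho+1/n$. By the claim they converge locally uniformly to a solution on $\mathbb R$ with $|W|\le\varrho$.

Let $\varepsilon,\delta,T$ be as in the claim, and let $\tau$ be a $\delta'$-almost period of $g$ with $\sqrt{2\alpha}\,T\delta'\le\min(\delta,\varepsilon)$. By (2.2), on each interval $[t-T,t]$ the curve $W(\cdot+\tau)$ is within $\min(\delta,\varepsilon)$ of a solution of (1.2). The claim yields $|W(t+\tau)-W(t)|\le2\varepsilon$ for all $t$. Both assertions follow. $\square$

We can now prove the first convergence theorem.

**Theorem 2.3.** *Let $A$ be $\alpha$-inverse strongly monotone with $\alpha\gamma^2\ge1$. Let $f=g+h$, where $g$ is almost periodic and $h\in\mathcal E$. The following are equivalent:*

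- *(i) equation (1.1) has a bounded solution;*
- *(ii) equation (1.2) has an almost periodic solution;*
- *(iii) for every solution $u$ of (1.1) there is an almost periodic solution $w$ of (1.2) such that*

$$u(t)-w(t)\rightharpoonup0\quad\text{and}\quad Au(t)-Aw(t)\to0. \tag{2.3}$$

*Any two almost periodic solutions of (1.2) differ by a constant, and every period of $g$ is a period of each of them. In particular, if $g=0$, then (i) holds if and only if $A^{-1}(0)\ne\emptyset$, and in that case every solution converges weakly to a zero of $A$, which is its asymptotic center.*

*Proof.* If (i) holds, Lemma 2.1 shows that the solutions of (1.2) are bounded on $[0,+\infty)$. So are their derivatives, and Lemma 2.2 gives (ii). Lemma 2.1 also shows that (iii) implies (i).

Assume (ii). Let $w$ be an almost periodic solution, let $u$ solve (1.1), and put $d:=u-w$ and

$$S:=\{c\in H:\ A(w(s)+c)=Aw(s)\ \text{for all } s\in\mathbb R\}.$$

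Then $0\in S$. For $c\in S$, the curve $w+c$ is again an almost periodic solution, so $\lim\|d(t)-c\|$ exists by Lemma 2.1.

Suppose that $t_n\to+\infty$ and $d(t_n)\rightharpoonup c$. Fix $s\in\mathbb R$ and $\varepsilon>0$. There are $L$ and $t_n'\in[t_n,t_n+L]$ with $\|w(t_n')-w(s)\|\le\varepsilon$. Then

$$\|A(w(s)+d(t_n))-Aw(s)\|\le\|Au(t_n')-Aw(t_n')\|+\frac{2\varepsilon+\|d(t_n')-d(t_n)\|}{\alpha}.$$

By Lemma 2.1, and since $\varepsilon$ is arbitrary, $A(w(s)+d(t_n))\to Aw(s)$. Demiclosedness gives $c\in S$. By Opial's lemma, $d(t)\rightharpoonup c$ for some $c\in S$, and (2.3) holds with $w+c$ in place of $w$.

Apply this argument with $h=0$ and with $u$ a second almost periodic solution. Then $u-w$ is almost periodic and weakly convergent, hence constant. The statement on periods now follows from Lemma 2.2.

If $g=0$, the almost periodic solutions are therefore constant, so they are the zeros of $A$. Finally, if $u(t)\rightharpoonup p$, then $\|u(t)-x\|^2=\|u(t)-p\|^2+\|p-x\|^2+o(1)$ for every $x$. Thus $p$ is the asymptotic center. $\square$

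**Remark 2.4.** The case $g=0$, $h\in L^1$, $\alpha\gamma^2>1$ is [6, Theorem 2.2]. If $A$ is also strongly monotone, the second limit in (2.3) gives $u-w\to0$, which extends [6, Theorem 2.3].

When $g=0$ we can go further, by comparing a solution with its own time translates. Let $f_0:[0,+\infty)\to H$ be continuous, with $f_0(t)=m(t)\sin\theta(t)$ for large $t$. Here $m$ is a smooth $H$-valued function and $\theta$ is a smooth real function. We assume that, for large $t$ and all $j\ge0$,

$$\|m^{(j)}(t)\|\le C_jt^{-b-j},\qquad|\theta^{(j)}(t)|\le C_jt^{a-j},\qquad|\ddot\theta(t)|\ge c\,t^{a-2}, \tag{2.4}$$

where $c>0$ and

$$0<a<1,\qquad b>1-a/2. \tag{2.5}$$

**Lemma 2.5.** *Assume $\alpha\gamma^2\ge1$, (2.4) and (2.5), and let $Ap=0$. Let $w_T$ be the solution with forcing term $f_0$ such that $w_T(T)=p$ and $\dot w_T(T)=0$. Then $\sup_{t\ge T}\|w_T(t)-p\|\to0$ as $T\to+\infty$.*

*Proof.* Define $\eta>0$ by $1-b=a(\frac12-\eta)$. For large $T$ put $N:=T^a$ and $B:=T^{1-b}=N^{1/2-\eta}$. Let $w$ be any solution with forcing term $f_0$ such that

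$$Y(s):=(w(Ts)-p,\dot w(Ts))$$

satisfies $|Y|\le1$ on $J_0=[1,s_0]$, where $s_0\le2$. We shall prove that

$$|Y(s_0)|^2\le|Y(1)|^2+CN^{-\eta/2}, \tag{2.6}$$

with $C$ independent of $T$, $s_0$ and $w$.

This suffices. Indeed, apply (2.6) on the successive intervals $[2^jT,2^{j+1}T]$. As long as $|W_T-(p,0)|\le1$, we get $|W_T-(p,0)|^2\le C'T^{-a\eta/2}$. For large $T$, continuity then gives this bound on all of $[T,+\infty)$.

*Step 1.* Write

$$\varphi(s):=T(0,f_0(Ts))=BM(s)\sin(N\Theta(s)),$$

where $M(s)=T^b(0,m(Ts))$ and $\Theta(s)=T^{-a}\theta(Ts)$. Uniformly in $T$, the functions $M$ and $\Theta$ are bounded in every $C^k[1,2]$, and $|\Theta''|\ge c_0>0$. Applying (2.1) to $w-p$ and to $w(\cdot+T\tau)-w$, we obtain

$$\begin{aligned}\frac{d}{ds}|Y(s)|^2&\le2[\varphi(s),Y(s)],\\ \frac{d}{ds}|Y(s+\tau)-Y(s)|^2&\le2[\varphi(s+\tau)-\varphi(s),Y(s+\tau)-Y(s)].\end{aligned} \tag{2.7}$$

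For $k\ge0$ and $K\ge1$ define, in the complexification of $H\times H$,

$$S_k(K):=\sup\ B\,\Big|\int_J\mu\,e^{iN\vartheta}\,Y\,ds\Big|.$$

The supremum is over intervals $J\subset J_0$, complex functions $\mu$ with $\|\mu\|_{C^k(J)}\le K$, and real functions $\vartheta$ with $\|\vartheta\|_{C^{k+2}(J)}\le K$ and $|\vartheta''|\ge1/K$. Clearly $S_0(K)\le KN^{1/2}$.

Let $J'$ be an interval with $J'+\tau_1\subset J_0$ and $J'+\tau_2\subset J_0$. Let $\|\nu\|_{C^k(J')}\le K_1$, and let $\chi$ be real with $\|\chi\|_{C^{k+2}(J')}\le K_1$ and $|\chi''|\le c_0/2$. Then

$$\Big|\int_{J'}\nu\,e^{iN\chi}\,[\varphi(s+\tau_1),Y(s+\tau_2)]\,ds\Big|\le C\,S_k(K'), \tag{2.8}$$

where $C$ and $K'$ depend only on $k$, $K_1$, $\alpha$ and $f_0$. To see this, write the sine as a combination of two exponentials. The phases $\chi\pm\Theta(\cdot+\tau_1)$ have second derivatives of modulus at least $c_0/2$. Hence the integrals of $B\nu e^{iN(\chi\pm\Theta(\cdot+\tau_1))}Y(\cdot+\tau_2)$ over subintervals of $J'$ are bounded by $S_k(K')$. One integration by parts takes care of the factor $M(\cdot+\tau_1)$.

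*Step 2.* We show that for all $k$ and $K$ there are $C$ and $K'$ with

$$S_{k+1}(K)^2\le CN^{-2\eta}\log N\,\big(1+S_k(K')\big). \tag{2.9}$$

Let $J,\mu,\vartheta$ be admissible for $S_{k+1}(K)$. Splitting $J$ into a bounded number of pieces, we may assume $|J|\le c_0/(2K)$. For $0<\tau<|J|$ put

$$J_\tau:=J\cap(J-\tau),\qquad\chi(s):=\vartheta(s+\tau)-\vartheta(s),\qquad\mu_\tau(s):=\mu(s+\tau)\overline{\mu(s)}.$$

Then

$$\Big|\int_J\mu e^{iN\vartheta}Y\Big|^2=\operatorname{Re}\int_0^{|J|}\!\!\int_{J_\tau}\mu_\tau e^{iN\chi}\big(|Y(s+\tau)|^2+|Y(s)|^2-|Y(s+\tau)-Y(s)|^2\big)\,ds\,d\tau.$$

Let $Z$ be any of the three squares, so that $0\le Z\le4$. By (2.7), $Z'=\omega-n$, where $n\ge0$ and $\omega$ is a sum of at most four terms $\pm2[\varphi(s+\tau_1),Y(s+\tau_2)]$ with $\tau_1,\tau_2\in\{0,\tau\}$. By (2.8) with amplitude $1$ and phase $0$,

$$\int_{J_\tau}n\le4+\Big|\int_{J_\tau}\omega\Big|\le C(1+S_k(K')).$$

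We have $|\chi''|\le K\tau\le c_0/2$. The function $\chi'/\tau=\int_0^1\vartheta''(\cdot+x\tau)\,dx$ is bounded in $C^{k+1}$ and has modulus at least $1/K$. Thus $\nu:=\tau\mu_\tau/\chi'$ is bounded in $C^{k+1}$, uniformly in $\tau$. Integrating by parts and using (2.8) again,

$$\begin{aligned}\Big|\int_{J_\tau}\mu_\tau e^{iN\chi}Z\Big|&=\frac1{N\tau}\Big|\int_{J_\tau}\nu Z\,(e^{iN\chi})'\Big|\\&\le\frac C{N\tau}\Big(1+\int_{J_\tau}n+\Big|\int_{J_\tau}\nu e^{iN\chi}\omega\Big|\Big)\le\frac{C(1+S_k(K'))}{N\tau}.\end{aligned}$$

For $\tau\le1/N$ we use instead the trivial bound $C$. Integrating in $\tau$ and multiplying by $B^2$ gives (2.9).

*Step 3.* Since $N^{-2\eta}\log N$ is bounded, (2.9) and induction give $S_k(K)\le C_{k,K}N^{2^{-k-1}}$. Fix $k$ with $2^{-k-1}<\eta$. One more application of (2.9) gives $S_{k+1}(K)\le C_KN^{-\eta/2}$ for every $K$. Now (2.8), with $k+1$ in place of $k$, and the first inequality in (2.7) give (2.6). $\square$

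**Theorem 2.6.** *Let $A$ be $\alpha$-inverse strongly monotone with $\alpha\gamma^2\ge1$. Let $f=f_0+h$, where $f_0$ satisfies (2.4) and (2.5) and $h\in\mathcal E$. Then (1.1) has a bounded solution if and only if $A^{-1}(0)\ne\emptyset$. In that case every solution $u$ satisfies $Au(t)\to0$ and converges weakly to a zero of $A$, which is its asymptotic center.*

*Proof.* Suppose that (1.1) has a bounded solution, and let $w$ be a solution with forcing term $f_0$. By Lemma 2.1, $w$ is bounded, and hence so is $W$. Since $f_0\to0$, (2.2) shows that the unforced equation has solutions bounded by $\sup|W|+1$ on arbitrarily long intervals. Lemma 2.2 with $g=0$ gives a constant solution, that is, a zero of $A$.

Conversely, let $p\in A^{-1}(0)$, let $u$ solve (1.1), and let $\varepsilon>0$. By Lemma 2.5 there is $T$ with $\|w_T-p\|\le\varepsilon$ on $[T,+\infty)$. By Lemma 2.1, $\|u-w_T\|$ converges and $Au-Aw_T\to0$. Therefore $u$ is bounded, and

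$$\limsup\|u-p\|-\liminf\|u-p\|\le2\varepsilon,\qquad\limsup\|Au\|\le\varepsilon/\alpha.$$

Hence $\|u-p\|$ converges and $Au\to0$. Demiclosedness and Opial's lemma give weak convergence to a zero. The limit is the asymptotic center, as in Theorem 2.3. $\square$

## 3 Necessity of the conditions on the forcing term

We keep the normalization $\gamma=1$ in the proofs. For a Stepanov bounded $h$, let $q$ be the solution of

$$2\alpha(\ddot q+\dot q)+q=h,\qquad q(0)=\dot q(0)=0.$$

This linear equation is exponentially stable, so $q$ and $\dot q$ are bounded. For smooth compactly supported $y$, set

$$\mathcal N(y):=\sum_{j=0}^3\|y^{(j)}\|_{L^\infty}+\kappa\|\dot y\|_{L^2}+\|\ddot y\|_{L^2}.$$

We first express the condition $h\notin\mathcal E$ by duality.

**Lemma 3.1.** *Let $h\notin\mathcal E$ be Stepanov bounded, and suppose that $q\in L^2$. Then, for every $T\ge0$, the functional $y\mapsto\int\langle q,y\rangle$ is unbounded on $C_c^\infty(T,+\infty;H)$ with respect to $\mathcal N$.*

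*Proof.* Extend $h$ and $q$ by zero to $\mathbb R$; the equation for $q$ remains valid. Suppose that the functional is bounded for some $T$. Multiplication by a fixed smooth step function is bounded for $\mathcal N$, so the functional is bounded on $C_c^\infty(\mathbb R;H)$. The Hahn–Banach and Riesz theorems give finite $H$-valued measures $\mu_j$ and functions $k_1,k_2\in L^2$ with

$$q=\sum_{j=0}^3\mu_j^{(j)}+\kappa\dot k_1+\ddot k_2.$$

Consequently, for each $\psi\in C_c^\infty(\mathbb R)$, the function $\psi*q$ has a decomposition as in Definition 1.2.

Let $\zeta\in C_c^\infty(\mathbb R)$ be even with integral $1$. The moments of order $0$ and $1$ of $\delta_0-\zeta$ vanish, so there is a compactly supported Lipschitz function $\Xi$ with $\Xi''=\delta_0-\zeta$. Then $h=\zeta*h+(\Xi*h)''$, where

$$\zeta*h=\big(2\alpha(\zeta''+\zeta')+\zeta\big)*q,\qquad\Xi*h=2\alpha(q-\zeta*q+\Xi'*q)+\Xi*q\in L^2.$$

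Hence $h\in\mathcal E$, a contradiction. $\square$

The next lemma shows that such an $h$ can supply infinite energy to a motion which tends to zero.

**Lemma 3.2.** *Let $h\notin\mathcal E$ be Stepanov bounded, and suppose that $q\to0$. Then there are Lipschitz curves $d,z:[0,+\infty)\to H\oplus\mathbb R$, both tending to zero, such that*

$$\ddot d+\dot d+z=(h,0),\qquad\sigma:=\langle z,d\rangle-\alpha\|z\|^2\ge0,\qquad\int_0^{+\infty}\sigma=+\infty.$$

*Proof.* We look for $d=(2\alpha q+y,\rho)$ and $z=(q-\ddot y-\dot y,\beta)$, where $\ddot\rho+\dot\rho=-\beta$. The differential equation then holds, and

$$\sigma=\alpha\|q\|^2+\beta\rho-\alpha\beta^2-\lambda,\qquad\lambda:=-\langle q,y\rangle+\langle y,\ddot y+\dot y\rangle+\alpha\|\ddot y+\dot y\|^2. \tag{3.1}$$

If $q\notin L^2$, take $y=0$ and $\rho=0$.

Assume now that $q\in L^2$. Put $P:=\rho+\dot\rho$, so that $\dot P=-\beta$. Let $\ell_n:=n^{-1/2}$, $\rho(0)=1$ and $\dot\rho(0)=0$. We construct $y$ and $\beta$ in cycles. The $n$-th cycle starts at a time $T$ with $P(T)=\ell:=\ell_n$, and has two steps.

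*Step 1: storing energy in $\rho$.* By Lemma 3.1 there are $y_j\in C_c^\infty(T+j,+\infty;H)$ with $\mathcal N(y_j)\to0$ and $\int\langle q,y_j\rangle=1$. Put $G_j(t):=\int_0^t\langle q,y_j\rangle$, and let $t_j$ be the first time at which $|G_j|=\ell^2/4$. Change the sign of $y_j$ if necessary, and cut it off between $t_j$ and $t_j+\frac12$ with a translate of a fixed smooth step function. We then have

$$\mathcal N(y_j)=o(1),\qquad\sup|G_j|\le\ell^2/4+o(1),\qquad G_j(t_j+1)=\ell^2/4+o(1). \tag{3.2}$$

Here and below, $o(1)$ refers to $j\to\infty$ with $n$ fixed.

Take $y=y_j$. On $[T,T+j]$ take $\beta=0$, so that $\rho(T+j)=\ell+o(1)$ and $\dot\rho(T+j)=o(1)$. From then on, take

$$\beta=\frac{2\lambda}{\rho+\sqrt{\rho^2-4\alpha\lambda}}.$$

This gives $\beta\rho-\alpha\beta^2=\lambda$, and so $\sigma\ge0$. We work on the maximal initial subinterval $J$ of $[T+j,t_j+1]$ on which $\ell/2\le\rho\le2\ell$. Since $\lambda$ and $\dot\lambda$ are uniformly $o(1)$, so are $\beta$, $\dot\rho$ and $\dot\beta$ on $J$.

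Integration by parts gives $\|\dot y\|_{L^4}^2\le3\|y\|_{L^\infty}\|\ddot y\|_{L^2}=o(1)$. Put $\omega:=\langle y,\dot y\rangle$. Since $q\in L^2$, the functions

$$\lambda-\omega,\qquad\dot\omega,\qquad\omega^2,\qquad\lambda^2,\qquad\kappa\omega$$

are all $o(1)$ in $L^2$. As $\beta=(\lambda+\alpha\beta^2)/\rho$ and $|\beta|\le4|\lambda|/\ell$, it follows that $\beta-\omega/\rho=o(1)$ in $L^2(J)$.

The function $\mu:=\dot\rho+\omega/\rho$ has initial value $o(1)$ and satisfies

$$\dot\mu+\Big(1+\frac{\omega}{\rho^2}\Big)\mu=-\Big(\beta-\frac\omega\rho\Big)+\frac{\dot\omega}\rho+\frac{\omega^2}{\rho^3}.$$

The coefficient of $\mu$ is at least $\frac12$ for large $j$, so $\mu=o(1)$ in $L^2(J)$. Consequently

$$\ddot\rho=-\mu-(\beta-\omega/\rho)\qquad\text{and}\qquad\kappa\dot\rho=\kappa\mu-\kappa\omega/\rho$$

are $o(1)$ in $L^2(J)$.

For $x=(y,\rho)$, identity (2.1) becomes

$$\frac12\frac d{dt}|X|^2+\alpha\|\ddot x\|^2+\kappa^2\|\dot x\|^2=\langle q,y\rangle.$$

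Integrating, we get $\rho^2=\ell^2+2G_j+o(1)$ uniformly on $J$. By (3.2), for large $j$ the function $\rho$ never reaches $\ell/2$ or $2\ell$, so $J=[T+j,t_j+1]$. At time $t_j+1$, both $\rho$ and $P$ equal $\sqrt{3/2}\,\ell+o(1)$.

Fix $j$ so large that these two values exceed $6\ell/5$, that $\mathcal N(y)\le\ell$, and that $|\beta|+|\dot\beta|\le\ell$ and $0\le P\le2\ell$ throughout this step. Note that $\beta$ vanishes at both ends of $J$.

*Step 2: dissipating the stored energy.* Take $y=0$. Let $\beta\ge0$ be a smooth bump with $\beta+|\dot\beta|\le\ell_{n+1}/(2\alpha)$ and integral $P(t_j+1)-\ell_{n+1}\ge\ell_n/5$. Then $P$ decreases to $\ell_{n+1}$, and the cycle ends. Since $\dot\rho=P-\rho$, we have $\rho\ge\ell_{n+1}$ during this step. By (3.1), $\sigma\ge\beta\ell_{n+1}/2$, so the step contributes at least $\ell_n\ell_{n+1}/10$ to $\int\sigma$.

Each cycle has length at least $1$, and $\sum\ell_n\ell_{n+1}=+\infty$. Since $P\to0$, both $\rho$ and $\dot\rho$ tend to zero. The bounds on $y$ and $\beta$ show that $d$ and $z$ are Lipschitz and tend to zero. $\square$

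We now realize this motion with a single operator which does not depend on time. This gives the converse of Theorem 2.3.

**Theorem 3.3.** *Let $\alpha\gamma^2\ge1$ and let $h:[0,+\infty)\to H$ be Stepanov bounded. Then $h\in\mathcal E$ if and only if the following holds in the space $H\oplus\ell^2$. For every $\alpha$-inverse strongly monotone $A$, every almost periodic $g$, and every bounded solution $u$ of (1.1) with $f=g+(h,0)$, there is an almost periodic solution $w$ of (1.2) satisfying (2.3).*

*Proof.* If $h\in\mathcal E$, apply Theorem 2.3. So let $h\notin\mathcal E$.

If $q\not\to0$, take $A=I/(2\alpha)$, $g=0$ and $u=(2\alpha q,0)$. The only almost periodic solution is $w=0$, and $Au=(q,0)\not\to0$. We may therefore assume that $q\to0$, and take $d,z,\sigma$ from Lemma 3.2.

*Step 1: a coordinate which does not converge.* Choose $c>0$ with $2c+\alpha c^2\sup\sigma\le1$. Define

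$$R(t):=\sin\Big(c\int_0^t\sigma\Big),\qquad\dot r+r=R,\quad r(0)=0,\qquad z_*:=-\dot R.$$

Then $|r|\le1$, $\ddot r+\dot r+z_*=0$ and $|z_*|\le c\sigma$. The function $z_*$ is Lipschitz and tends to zero. Hence $\dot r\to0$ and $r-R\to0$. Since $\int\sigma=+\infty$, the function $r$ has no limit.

For $|p|\le1$ we have $z_*(r-p)-\alpha z_*^2\ge-\sigma$. So the bounded Lipschitz curves $D:=(d,r)$ and $Z:=(z,z_*)$ satisfy

$$\langle Z(s),D(s)-(0,p)\rangle\ge\alpha\|Z(s)\|^2\qquad(s\ge0,\ |p|\le1). \tag{3.3}$$

*Step 2: an almost periodic coordinate which separates different times.* For $0\le s\le t$ put

$$\Delta(s,t):=\alpha\|Z(t)-Z(s)\|^2-\langle Z(t)-Z(s),D(t)-D(s)\rangle.$$

Clearly $\Delta(s,t)\le C(t-s)^2$. By (3.3) with $p=r(t)$, we also have $\Delta(s,t)\le C(\|Z(t)\|+\|d(t)\|)$. This last bound tends to zero as $t-s\to+\infty$. Hence there are $C_1$ and $0=L_0<1\le L_1<L_2<\cdots\to+\infty$ such that

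$$\Delta(s,t)\le C_12^{-j}\min\{1,(t-s)^2\}\qquad\text{if } L_j\le t-s\le L_{j+1}.$$

Next, there is an absolute constant $c_1>0$ with

$$\int_0^1|e^{ix\tau}-1|^2dx=2\Big(1-\frac{\sin\tau}\tau\Big)\ge2c_1\min\{1,\tau^2\}.$$

The function $|e^{ix\tau}-1|^2/\tau^2$ extends continuously to $\tau=0$, so its Riemann sums in $x$ converge uniformly for bounded $\tau$. We can therefore choose $N_j$ with

$$\frac1{N_j}\sum_{k=1}^{N_j}|e^{ik\tau/N_j}-1|^2\ge c_1\min\{1,\tau^2\}\qquad(0\le\tau\le L_{j+1}).$$

Define a curve in complex $\ell^2$, regarded as a real Hilbert space, by

$$E(t):=C_2\big(2^{-j/2}N_j^{-1/2}e^{ikt/N_j}\big)_{j\ge0,\ 1\le k\le N_j}.$$

The curve $E$ and its derivatives are uniform limits of trigonometric polynomials, so they are almost periodic. For $C_2$ large enough,

$$\|E(t)-E(s)\|^2\ge4\alpha\Delta(s,t)\qquad(0\le s\le t).$$

*Step 3: the operator.* Put $u:=(D,E)$ and $\tilde Z:=(Z,E/(2\alpha))$. These curves lie in $H\oplus\mathbb R^2\oplus\ell^2(\mathbb C)$, which we identify with $H\oplus\ell^2$. We have

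$$\langle\tilde Z(t)-\tilde Z(s),u(t)-u(s)\rangle-\alpha\|\tilde Z(t)-\tilde Z(s)\|^2=\frac{\|E(t)-E(s)\|^2}{4\alpha}-\Delta(s,t)\ge0.$$

So $u(t)\mapsto u(t)-2\alpha\tilde Z(t)$ is a well defined nonexpansive map on the range of $u$. Extend it to a nonexpansive map $\mathcal T$ of the whole space, and put $A:=(I-\mathcal T)/(2\alpha)$. Then $A$ is $\alpha$-inverse strongly monotone and $Au(t)=\tilde Z(t)$. Thus $u$ is a bounded solution of (1.1) with $f=g+(h,0)$, where

$$g:=\big(0,\ \ddot E+\dot E+E/(2\alpha)\big)$$

is almost periodic.

Suppose that $u-w\rightharpoonup0$ for an almost periodic $w$. Then $r-\tilde r\to0$ for a real almost periodic function $\tilde r$. Since $\dot r\to0$, each almost periodic function $\tilde r(\cdot+\tau)-\tilde r$ tends to zero, and so vanishes. Hence $\tilde r$ is constant and $r$ converges, a contradiction. $\square$

The following theorem gives the exact threshold for power-like oscillations when no almost periodic term is present.

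**Theorem 3.4.** *Let $\alpha\gamma^2\ge1$, $\dim H\ge2$, $0\ne\xi\in H$, $0<a\le1$ and $b>0$. Let $f$ be continuous, with $f(t)=t^{-b}\sin(t^a)\xi$ for $t\ge1$. Then all bounded solutions of (1.1) converge weakly, for every $\alpha$-inverse strongly monotone $A$, if and only if $b>1-a/2$.*

*Proof.* For $a<1$, sufficiency follows from Theorem 2.6. For $a=1$ and $b>\frac12$ it follows from Theorem 2.3, because $t^{-b}\sin t=(-t^{-b}\sin t)''+O(t^{-b-1})$.

Let $b\le1-a/2$. It is enough to work in a plane containing $\xi$, since the operator can be composed with the orthogonal projection onto that plane. After normalization, $f=(f_1,0)$ with $f_1(t)=c_1t^{-b}\sin(c_2t^a)$ for large $t$, where $c_1,c_2>0$.

*Step 1: a family of operators.* Put $\lambda:=2/a\ge2$. Let $\Psi$ be the set of $\psi\in C^2(-\infty,0]$ with $|\psi|,|\psi'|,|\psi''|\le1$. For $\psi\in\Psi$ define on $Q=[-1,1]^2$

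$$\Phi(x,r):=\delta|x|^\lambda\big(1+\varepsilon r^2-2\varepsilon r\,\psi(\log|x|)\big),\qquad\Phi(0,r):=0.$$

For $x\ne0$ we have, uniformly in $\psi$,

$$\Phi_x=\delta|x|^{\lambda-2}x\,(\lambda+O(\varepsilon)),\qquad\Phi_r=2\delta\varepsilon|x|^\lambda(r-\psi(\log|x|)),$$

$$\Phi_{xx}=\delta|x|^{\lambda-2}(\lambda(\lambda-1)+O(\varepsilon)),\qquad\Phi_{xr}=O(\delta\varepsilon|x|^{\lambda-1}),\qquad\Phi_{rr}=2\delta\varepsilon|x|^\lambda.$$

Fix $\varepsilon\in(0,1)$ and then $\delta\in(0,1/(8\lambda)]$ so small that, for all $\psi\in\Psi$ and $x\ne0$,

$$0\le\nabla^2\Phi\le I/\alpha,\qquad\delta|x|^{\lambda-1}\le\Phi_x\operatorname{sign}x\le2\lambda\delta|x|^{\lambda-1}.$$

The gradient $\nabla\Phi$ is continuous on $Q$ and vanishes for $x=0$. Hence $I-2\alpha\nabla\Phi$ is nonexpansive on $Q$, and $\nabla\Phi$ extends to an $\alpha$-inverse strongly monotone operator $A_\psi$ on the plane.

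*Step 2: boundedness.* Put $\Lambda(\varrho):=\max_{0\le s\le\varrho}(s-4\delta s^{\lambda-1})$. This function is continuous, and $\Lambda(\varrho)<\varrho$ for $\varrho>0$. Fix $T$ with $4\|f\|\le1-\Lambda(1)$ on $[T,+\infty)$. Let $u_\psi=(x,r)$ solve (1.1) with $A=A_\psi$ and zero data at time $T$. For $t\ge T$,

$$u_\psi(t)=\int_T^tk(t-s)\,(u_\psi-4A_\psi u_\psi+4f)(s)\,ds,\qquad k(t):=\tfrac14te^{-t/2}.$$

The kernel $k$ is positive and has integral $1$ over $(0,+\infty)$. On $Q$ we have

$$|x-4\Phi_x|\le|x|-4\delta|x|^{\lambda-1},\qquad|r-4\Phi_r|\le1.$$

So $u_\psi$ never reaches the boundary of $Q$ after time $T$. In particular, $u_\psi$ and $\dot u_\psi$ are bounded. Since $f\to0$, the same formula shows that $\varrho:=\limsup|x(t)|$ satisfies $\varrho\le\Lambda(\varrho)$. Therefore $x(t)\to0$.

*Step 3: $\int_T^{+\infty}|x|^\lambda=+\infty$.* Take a nonzero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$, and put

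$$y_L(t):=L^{-a/2}\chi(t/L)\sin(c_2t^a).$$

For large $L$ we have $\int f_1y_L\ge cL^{1-b-a/2}\ge c>0$. The functions $y_L$ are bounded in $L^\lambda$. Since $|\ddot y_L-\dot y_L|\le CL^{a/2-1}$, the functions $\ddot y_L-\dot y_L$ are bounded in $L^{\lambda/(\lambda-1)}$. The equation and Hölder's inequality give

$$c\le\int x(\ddot y_L-\dot y_L)+\int\Phi_x(u_\psi)y_L\le C\|x\|_{L^\lambda(L,2L)}+C\|x\|_{L^\lambda(L,2L)}^{\lambda-1}.$$

This excludes $x\in L^\lambda$.

*Step 4: the choice of $\psi$.* Suppose that $\psi\equiv\pm1$ near $-\infty$. Since $x\to0$, the function $z:=1\mp r\ge0$ eventually satisfies

$$\ddot z+\dot z=-2\delta\varepsilon|x|^\lambda z.$$

Thus $z+\dot z$ is bounded and eventually nonincreasing. It follows that $z$ converges and $\int^{+\infty}|x|^\lambda z<+\infty$. By Step 3, $r(t)\to\pm1$.

On the other hand, if $\psi,\tilde\psi\in\Psi$ agree on $[-L,0]$, then $\|A_\psi-A_{\tilde\psi}\|\le Ce^{-L}$ on $Q$. By (2.2),

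$$\|u_\psi(t)-u_{\tilde\psi}(t)\|\le Cte^{-L}\qquad(t\ge T). \tag{3.4}$$

Start with $\psi_0\equiv1$. Suppose that $\psi_n\in\Psi$ equals $(-1)^n$ near $-\infty$. Choose $t_n\ge T+n$ at which the second coordinate of $u_{\psi_n}$ is within $\frac14$ of $(-1)^n$. Choose $L_n\ge L_{n-1}+1$, where $L_{-1}=0$, with $Ct_ne^{-L_n}\le\frac14$. Then choose $\psi_{n+1}\in\Psi$ equal to $\psi_n$ on $[-L_n,0]$ and to $(-1)^{n+1}$ near $-\infty$.

The pointwise limit $\psi$ belongs to $\Psi$. By (3.4), the second coordinate of $u_\psi(t_n)$ is within $\frac12$ of $(-1)^n$ for every $n$. So $u_\psi$ is bounded and does not converge. $\square$

**Remark 3.5.** The function $f$ of Theorem 3.4 is integrable only for $b>1$. It belongs to $\mathcal E$ if and only if

$$b>\min\{1,\tfrac32-a\}\ \text{ when }\alpha\gamma^2>1,\qquad b>\min\{1,\tfrac52-2a\}\ \text{ when }\alpha\gamma^2=1.$$

Indeed, repeated integration by parts shows that, up to integrable terms, $f$ is the derivative of a function of order $t^{1-a-b}$, and also the second derivative of a function of order $t^{2-2a-b}$. This gives sufficiency.

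In the remaining cases, put $y_L(t):=L^{b-1}\chi(t/L)\sin(t^a)\xi$, with $\chi$ as above. Then $\mathcal N(y_L)\le C$ and $\int\langle f,y_L\rangle\ge c>0$ for large $L$, whereas $f\in\mathcal E$ would force these integrals to tend to zero.

So $\mathcal E$ is strictly smaller at critical damping. Moreover, for $a<1$ Theorem 2.6 covers forcing terms outside $\mathcal E$, and hence Theorem 3.3 would be false if only $g=0$ were allowed.

**Remark 3.6.** If $\alpha\gamma^2<1$, a bounded solution of the unforced equation no longer guarantees that $A$ has a zero. We modify the rotation example of [3]. Let $\gamma=1$, choose $\omega>0$ with $\alpha(1+\omega^2)<1$, and put $\mu:=\omega^2-i\omega$. Then $\eta:=\operatorname{Re}\mu-\alpha|\mu|^2>0$. In $\mathbb C\oplus\mathbb R$ set

$$A(z,0):=(\mu z,0)\quad(|z|=1),\qquad A(0,s):=(0,\varepsilon e^s)\quad(s\le0).$$

For $0<\varepsilon\le1/\alpha$, this map is $\alpha$-inverse strongly monotone on each of the two pieces. For a pair of points in different pieces, the required inequality is $\eta+\varepsilon se^s-\alpha\varepsilon^2e^{2s}\ge0$, which holds for small $\varepsilon$. Extend $A$ by applying the Kirszbraun–Valentine theorem to $I-2\alpha A$.

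Then $(e^{i\omega t},0)$ solves the unforced equation. A zero $(z_0,s_0)$ of $A$ would satisfy $\varepsilon e^s(s-s_0)\ge0$ for all $s\le0$ by monotonicity, which is impossible.

## 4 Conclusions

For an $\alpha$-inverse strongly monotone operator with $\alpha\gamma^2\ge1$, we have extended the convergence theorem of [6] from integrable forcing to the sum of an almost periodic term and a term in $\mathcal E$. Among Stepanov bounded functions, $\mathcal E$ is the exact class for this result, when all such operators and all almost periodic terms in $H\oplus\ell^2$ are admitted. Without the almost periodic term, further forcing terms are allowed. For $t^{-b}\sin(t^a)\xi$ with $0<a\le1$ and $b>0$, the exact condition in dimension at least two is $b>1-a/2$.

We have not characterized all admissible forcing terms for $g=0$. This question, and an analogue of Theorem 2.6 for the inertial proximal method, remain for future work.

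## References

[1] Alvarez F., On the minimizing property of a second order dissipative system in Hilbert spaces, *SIAM J. Control Optim.*, 2000, 38, 1102–1119

[2] Attouch H., Goudou X., Redont P., The heavy ball with friction method, I. The continuous dynamical system, *Commun. Contemp. Math.*, 2000, 2, 1–34

[3] Attouch H., Maingé P. E., Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects, *ESAIM Control Optim. Calc. Var.*, 2011, 17, 836–857

[4] Boţ R. I., Csetnek E. R., Second order forward-backward dynamical systems for monotone inclusion problems, *SIAM J. Control Optim.*, 2016, 54, 1423–1443

[5] Djafari Rouhani B., Asymptotic behaviour of quasi-autonomous dissipative systems in Hilbert spaces, *J. Math. Anal. Appl.*, 1990, 147, 465–476

[6] Djafari Rouhani B., Rahimi Piranfar M., Nonhomogeneous nonlinear oscillator with damping: asymptotic analysis in continuous and discrete time, *Demonstr. Math.*, 2019, 52, 274–282

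[7] Loud W. S., Boundedness and convergence of solutions of $x''+cx'+g(x)=e(t)$, *Duke Math. J.*, 1957, 24, 63–72

[8] Langenhop C. E., Seifert G., Almost periodic solutions of second order nonlinear differential equations with almost periodic forcing, *Proc. Amer. Math. Soc.*, 1959, 10, 425–432

[9] Baillon J. B., Haraux A., Comportement à l'infini pour les équations d'évolution avec forcing périodique, *Arch. Rational Mech. Anal.*, 1977, 67, 101–109

[10] Amerio L., Prouse G., *Almost-Periodic Functions and Functional Equations*, Van Nostrand Reinhold, New York, 1971

[11] Levitan B. M., Zhikov V. V., *Almost Periodic Functions and Differential Equations*, Cambridge University Press, Cambridge, 1982

[12] Ishii H., On the existence of almost periodic complete trajectories for contractive almost periodic processes, *J. Differential Equations*, 1982, 43, 66–72

[13] Stich S. U., Karimireddy S. P., The error-feedback framework: SGD with delayed gradients, *J. Mach. Learn. Res.*, 2020, 21(237), 1–36

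[14] Kuipers L., Niederreiter H., *Uniform Distribution of Sequences*, Wiley, New York, 1974

[15] Opial Z., Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, 1967, 73, 591–597

[16] Valentine F. A., A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.*, 1945, 67, 83–93

[17] Edelstein M., The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.*, 1972, 78, 206–208
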